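# On the Three Cases of Adaptive Plug-and-Play ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Plug-and-play ADMM restores an image by alternating an inversion step with a denoiser. In the version of Chan et al., the penalty is multiplied by $\gamma>1$ whenever the residual fails to shrink by a factor $\eta<1$. The convergence proof, completed by Gavaskar and Chaudhury, has three cases: the penalty is eventually always raised, is eventually never raised, or switches forever. In this letter, we ask which case actually occurs. We consider proximal denoisers of convex regularizers and a class of smooth denoisers, under a mild nondegeneracy assumption. The first case is impossible if $\eta\gamma>1$, the third is impossible if $\eta\gamma<1/2$, and both thresholds are sharp. For smooth denoisers, the switching is eventually periodic with period at most seven, unless the limit lies on an explicit tie set. This exception is not negligible. On a two-dimensional LASSO problem, an open set of initializations converges to the tie set and switches chaotically, following an expansion in base $\gamma$. Finally, on smooth convex problems, for all but three values of $\eta$ and almost every initialization, the limit is the minimizer if and only if the second case occurs.

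## I. Introduction

In model-based image restoration, one minimizes
$$f(x)+\lambda g(x),\qquad x\in\mathbb R^d,$$
where $f$ measures the misfit to the data and $g$ encodes a prior. ADMM accesses $g$ only through its proximal map, and plug-and-play (PnP) ADMM puts a denoiser in place of that map [1]. With a fixed penalty, convergence is known under conditions such as strong convexity of $f$ together with a Lipschitz bound on the denoiser residual [2].

Chan, Wang and Elgendy [3] obtained convergence for a broad class of denoisers by raising the penalty whenever progress stalls. Gavaskar and Chaudhury [4] noticed that the proof omits the case in which the rule switches infinitely often. They closed the gap by bounding the residuals with a piecewise geometric sequence. The rule has since been analyzed for score-based denoisers [5]. These results cover the three cases without deciding between them, and they do not identify the limit. Stationarity of the limit has been proved for other annealed PnP schemes, in which the noise level stays bounded away from zero [6].

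In the experiments of [4], persistent switching appeared for $\eta$ near one but not for smaller $\eta$. It was also remarked there that the case cannot be identified from a finite run. In this letter, we determine which cases can occur, what the switching looks like, and what the case says about the limit. To our knowledge, the switching sequence has not been analyzed before. The key observation is that, once the penalty is large, the residual test mostly responds to the last three decisions of the rule itself.

Some related ideas are known. An augmented Lagrangian method can stop short of a solution when the reciprocal penalties are summable [7]. We show that, for the present rule on smooth convex problems, it almost always does. Rescaling a convergent algorithm to expose chaotic dynamics is the theme of [8]; see also [9]. Expansions in a noninteger base go back to Rényi [10], and the invariant-interval argument in Section IV-C is the one used for imperfect quantizers in [11].

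Section II fixes the setting and Section III states the results. The longer proofs are collected in Section IV.

## II. Background

Given $(x_0,v_0,u_0)$ and $\rho_0>0$, the algorithm of [3] is
$$
\begin{aligned}
x_{k+1}&\in\arg\min_x\ f(x)+\tfrac{\rho_k}{2}\|x-v_k+u_k\|^2,\\
v_{k+1}&=\mathcal D_{\sigma_k}(x_{k+1}+u_k),\\
u_{k+1}&=u_k+x_{k+1}-v_{k+1},
\end{aligned}
$$
where $\sigma_k^2=\lambda/\rho_k$. Omitting an irrelevant factor $d^{-1/2}$, the residual is
$$\Delta_{k+1}=\|x_{k+1}-x_k\|+\|v_{k+1}-v_k\|+\|u_{k+1}-u_k\|.$$
For fixed $\gamma>1$ and $0<\eta<1$, the penalty is updated by
$$
\rho_{k+1}=\gamma^{c_k}\rho_k,\qquad
c_k=\begin{cases}1,&\Delta_{k+1}\ge\eta\Delta_k,\\ 0,&\Delta_{k+1}<\eta\Delta_k.\end{cases}
$$
Since $\Delta_0$ is undefined, we set $c_0=0$. We also set $c_{-1}=c_{-2}=0$. As in [3], [4], the variable $u_k$ is not rescaled when the penalty changes. The three cases are:

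- $(S_1)$ $c_k=1$ for all large $k$.
- $(S_2)$ $c_k=0$ for all large $k$.
- $(S_3)$ Both values occur infinitely often.

We keep the hypotheses of [3], [4].

**Assumption 1.** The function $f$ is differentiable with bounded gradient. There is $K$ such that $\|\mathcal D_\sigma(x)-x\|\le K\sigma$ for all $x$ and all $\sigma\le\sigma_0$.

**Theorem 2** ([3], [4]). *Under Assumption 1, $\sum_k\Delta_k<\infty$ in each of the three cases.*

In particular, $x_k$ and $v_k$ have a common limit $\bar x$. To distinguish the cases, we need to know how the denoiser depends on $\sigma$.

**Assumption 3.** The gradient $\nabla f$ is $L$-Lipschitz, and the denoiser is of at least one of the following types.

- *Smooth:* the maps $s_\sigma=(\lambda/\sigma^2)(I-\mathcal D_\sigma)$, $\sigma\le\sigma_0$, are $L$-Lipschitz and converge pointwise to a map $s$ as $\sigma\to0$.
- *Proximal:* $\mathcal D_\sigma$ is the proximal map of $\sigma^2g$, where $g$ is finite and convex. Here we put $s=\lambda\partial g$.

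The proximal type includes soft thresholding and total variation (TV) denoising. The smooth type requires no convexity or gradient structure. It includes the MMSE denoiser of any prior $e^{-V}$ with $\nabla V$ and $\nabla^2V$ bounded. Indeed, $s_\sigma/\lambda$ is then the posterior mean of $\nabla V$, and its Jacobian is the posterior mean of $\nabla^2V$ minus the posterior covariance of $\nabla V$.

The set of solutions is
$$Z=\{x:\ 0\in\nabla f(x)+s(x)\}.$$
The last assumption says that no image is stationary for both the data and the prior.

**Assumption 4.** There is no $x$ with $\nabla f(x)=0$ and $0\in s(x)$.

Assumptions 1, 3 and 4 are in force throughout. Boundedness of $\nabla f$ enters only through Theorem 2, so the results also apply to least-squares runs with summable residuals.

We will use the variables
$$t_k=1/\rho_k,\quad z_{k+1}=x_{k+1}+u_k,\quad b_{k+1}=u_{k+1}/t_k,\quad w_{k+1}=\nabla f(x_{k+1})+b_{k+1}.$$
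The $x$-update satisfies $x_{k+1}+t_k\nabla f(x_{k+1})=v_k-u_k$. Therefore
$$v_{k+1}-v_k=-t_kw_{k+1},\qquad x_{k+1}-v_{k+1}=u_{k+1}-u_k.\tag{1}$$
For $k\ge2$, this gives the exact formula
$$
\begin{aligned}
\Delta_{k+1}={}&t_k\|w_{k+1}\|+\|t_kb_{k+1}-t_{k-1}b_k\|\\
&+\|t_kw_{k+1}-t_kb_{k+1}+2t_{k-1}b_k-t_{k-2}b_{k-1}\|.
\end{aligned}\tag{2}
$$

## III. Main Results

We call the word $c_{k-3}c_{k-2}c_{k-1}$ the *state* at iteration $k$. The first lemma shows that a large penalty cannot stay constant for long.

**Lemma 5.** *Let the denoiser be smooth and let $k\ge3$. If the state is $000$ and $\rho_k\ge\bar\rho:=12L/(1-\eta)$, then $c_k=1$.*

To treat the other states, we freeze $w_k$ and $b_k$ in (2).

**Definition 6.** For $(w,b)\ne(0,0)$, put $B=(\gamma-1)b$ and
$$
\begin{aligned}
N_{00}&=2\|w\|,& N_{01}&=\|w\|+\|B\|+\|w+B\|,\\
N_{10}&=\|w\|+\|w-B\|,& N_{11}&=\|w\|+\|B\|+\|w-(\gamma-1)B\|.
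\end{aligned}
$$
The *switching table* of $(w,b)$ consists of the eight numbers
$$R_{pqr}=\gamma^{-r}N_{qr}/N_{pq},\qquad p,q,r\in\{0,1\}.$$
Only $N_{00}$ can vanish. When it does, we set $R_{000}=1$ and $R_{001}=\infty$.

**Lemma 7.** *Suppose that $S_1$ or $S_3$ holds.*

*(a) The sequence $(w_k,b_k)$ is bounded and its increments tend to zero. Every cluster point $(w,b)$ satisfies $b\in s(\bar x)$ and $w=\nabla f(\bar x)+b$, and is therefore different from $(0,0)$.*

*(b) Suppose that, along a subsequence, $(w_k,b_k)\to(w,b)$ and the state equals $pqr$. If $pqr=000$ and $w=0$, assume that the denoiser is smooth. Then, for large $k$ in the subsequence, $c_k=1$ if $R_{pqr}>\eta$, and $c_k=0$ if $R_{pqr}<\eta$.*

*(c) The sequence $(w_k,b_k)$ converges if the denoiser is smooth. It also converges if the denoiser is proximal, $g$ is polyhedral, and $\bar x\notin Z$.*

The $\ell_1$ norm and anisotropic TV are polyhedral. Both lemmas are proved in Section IV.

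The piecewise geometric bound of [4] gives no rate in $k$, because the lengths of its pieces are uncontrolled. For smooth denoisers, Lemma 5 gives $t_k=O(\gamma^{-k/4})$ in case $S_3$. Then (2) and Lemma 7(a) give the geometric bound $\Delta_k=O(\gamma^{-k/4})$.

We can now decide between the cases.

**Theorem 8.** *If $\eta\gamma>1$, then $S_1$ cannot occur. If $\eta\gamma<1/2$, then $S_3$ cannot occur. Conversely, $S_1$ occurs for some problem whenever $\eta\gamma\le1$, and $S_3$ occurs for some problem whenever $\eta\gamma>1/2$.*

*Proof.* Under $S_1$, the state is eventually $111$. Since $R_{111}=1/\gamma$ at every cluster point, Lemma 7 forces $\eta\le1/\gamma$.

Under $S_3$, there are infinitely many $k$ with $c_{k-1}=1$ and $c_k=0$. Pass to a subsequence on which the state is a fixed word $pq1$ and $(w_k,b_k)$ converges. Lemma 7 gives $R_{pq1}\le\eta$. If $pq=11$, then $R_{pq1}=1/\gamma$. Otherwise,
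$$N_{pq}\le2(\|w\|+\|B\|)\le2N_{q1}.$$
In either case $R_{pq1}\ge1/(2\gamma)$, so $\eta\gamma\ge1/2$.

For the converse, take $d=1$, $w>0$, and the proximal denoiser for
$$f(x)=(w-b)x,\quad \lambda g(x)=bx,\qquad x_0=v_0,\quad u_0=t_0b.\tag{3}$$
This denoiser is also smooth. Here $(w_k,b_k)=(w,b)$ for $k\ge1$, and (1) gives $\Delta_{k+1}=t_kN_{c_{k-2}c_{k-1}}$ for all $k\ge0$. So the decisions follow the table exactly, starting from the state $000$.

If $b=0$, then $R_{pqr}=\gamma^{-r}$, which gives $S_1$ when $\eta\gamma\le1$. If $w=(\gamma-1)B$, then $R_{011}=1/(2\gamma)$. When $\eta\gamma>1/2$, the state $011$ is therefore followed by $0$, and $111$ is never reached. Since $000$ is followed by $1$, we obtain $S_3$. ∎

For a smooth denoiser, the case can thus be certified after finitely many iterations. Once $\rho_k\ge\bar\rho$, Lemma 5 excludes $S_2$. The run is then in $S_3$ if $\eta\gamma>1$, and in $S_1$ if $\eta\gamma<1/2$. This agrees qualitatively with the experiments in [4], although BM3D is not known to satisfy Assumption 3.

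We next describe the switching itself.

**Theorem 9.** *Suppose that $S_3$ holds and that one of the conditions in Lemma 7(c) is met. If no entry of the table of $\lim(w_k,b_k)$ equals $\eta$, then $(c_k)$ is eventually periodic with period at most $7$. Period $7$ is attained.*

*Proof.* By Lemma 7, $c_k$ is eventually a fixed function of the state. Hence the states enter a cycle of length at most $8$. A cycle of length $8$ visits every state, so it is one of the two binary de Bruijn cycles $00010111$ and $00011101$.

In the first, $R_{001}<\eta<R_{101}$, which gives $N_{10}<N_{00}$. Then $R_{100}>1$, whereas $100$ is followed by $0$ in this cycle. In the second, $R_{111}<\eta<R_{011}$ gives $N_{11}>N_{01}$, while $R_{010}<\eta<R_{110}$ gives $N_{11}<N_{01}$. Both cycles are impossible.

Finally, take (3) with $\gamma=10$, $\eta=0.22$ and $w=B=1$. Then $(N_{00},N_{01},N_{10},N_{11})=(2,4,1,10)$, and the table produces the cycle $0010111$. ∎

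A tie $R_{pqr}=\eta$ imposes an equation on the limit, so one might expect it to have probability zero. In fact, the rule can steer the iterates onto a tie.

**Theorem 10.** *Let $1<\gamma<2$ and $(\gamma+1)/(2\gamma)<\eta<1$, and let the denoiser be soft thresholding on $\mathbb R^2$. There are a strongly convex quadratic $f$ and $\lambda>0$ such that, for every sufficiently large $\rho_0$, some nonempty open set $U\subset\mathbb R^6$ of initializations has the following properties.*

*(a) Every run from $U$ is in case $S_3$. For each $j\ge1$, the penalty $\gamma^j\rho_0$ is used for $\ell_j\in\{2,3\}$ iterations.*

*(b) The limits of all these runs lie on one smooth curve, on which $R_{010}=\eta$.*

*(c) The points of $U$ with prescribed $\ell_1,\dots,\ell_j$ have volume at most $C\gamma^{-j}$. Consequently, at least $C'\gamma^j$ different words $\ell_1\cdots\ell_j$ occur, and $(c_k)$ is not eventually periodic for almost every point of $U$. Here $C,C'>0$ do not depend on $j$ or on the word.*

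The range includes, for example, $\gamma=1.2$ and $\eta=0.95$. In the construction, $x_k$, $v_k$ and $z_k$ stay near $(1,1)$. The runs are unchanged if the squared loss is replaced by a Huber loss with a large threshold, which enforces Assumption 1. They are also unchanged if $\ell_1$ is replaced by a Huber penalty with a small threshold, which makes the denoiser smooth.

Our last result relates the case to the quality of the limit.

**Theorem 11.** *Let the denoiser be smooth, let $Z$ be Lebesgue null, and let $\eta\notin\{1/2,\,1/\gamma,\,2/\gamma\}$. Assume one of the following:*

*(i) $\rho_0\ge4L$;*

*(ii) $f$ is convex, and each $\mathcal D_\sigma$ is firmly nonexpansive with $I-\mathcal D_\sigma$ a contraction.*

*Then the initializations for which $S_1$ or $S_3$ holds and $\bar x\in Z$ form a null set.*

**Corollary 12.** *Let $f$ and $g$ be convex with bounded Lipschitz gradients, and let the denoiser be proximal. Suppose that $f+\lambda g$ has a unique minimizer $x^*$, that $\nabla f(x^*)\ne0$, and that $\eta\notin\{1/2,1/\gamma,2/\gamma\}$. Then, for every $\rho_0$ and almost every initialization, $\bar x=x^*$ if and only if $S_2$ holds.*

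*Proof.* Let $L$ be a Lipschitz constant for $\nabla f$ and $\lambda\nabla g$. Since $s_\sigma=\lambda\nabla g\circ\mathcal D_\sigma$, the denoiser is smooth. By cocoercivity of $\nabla g$, the map $I-\mathcal D_\sigma$ has Lipschitz constant $tL/(1+tL)<1$, where $t=\sigma^2/\lambda$. Hence Theorem 11(ii) applies. Conversely, under $S_2$ the step $t_k$ is eventually constant. Then (1) gives $w_k\to0$, that is, $\nabla f(\bar x)+\lambda\nabla g(\bar x)=0$. ∎

## IV. Proofs

### A. Proof of Lemma 5

We write the iteration in its usual one-variable (Douglas–Rachford) form; see, e.g., [2]. For $k\ge1$, put $t=t_{k-1}$, $t'=t_k\le t$ and $\sigma^2=\lambda t$. The step from $z=z_k$ to $z'=z_{k+1}$ is
$$u=t\,s_\sigma(z),\qquad x+t'\nabla f(x)=z-2u,\qquad z'=x+u.\tag{4}$$
Let $\delta$ denote the difference between two such steps with the same $t$ and $t'$. Put $a=t'\nabla f(x)$, and suppose that $\epsilon:=Lt\le1/4$. Then
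$$\|\delta u\|\le\epsilon\|\delta z\|,\qquad \|\delta a\|\le\epsilon\|\delta x\|,\qquad \delta x=\delta z-2\delta u-\delta a.$$
It follows that $\|\delta x\|\le2\|\delta z\|$, and then that
$$\|\delta x-\delta z\|\le4\epsilon\|\delta z\|,\qquad\|\delta z'-\delta z\|\le3\epsilon\|\delta z\|.\tag{5}$$

Under the hypotheses of the lemma, $t_{k-3}=\dots=t_k$ and $\epsilon\le(1-\eta)/12$. Put $E_i=\|z_i-z_{i-1}\|$. For $i\in\{k-1,k\}$, apply (5) to the steps that start at $z_i$ and $z_{i-1}$. This shows that $\|x_{i+1}-x_i\|$ lies within $4\epsilon E_i$ of $E_i$, and that $E_{i+1}$ lies within $3\epsilon E_i$ of $E_i$. Since $z_i=v_i+u_i$, we also have
$$E_{i+1}\le\|v_{i+1}-v_i\|+\|u_{i+1}-u_i\|\le(1+2\epsilon)E_{i+1}.$$
Hence $(2-7\epsilon)E_i\le\Delta_{i+1}\le(2+11\epsilon)E_i$. Consequently,
$$\Delta_{k+1}\ge\frac{(2-7\epsilon)(1-3\epsilon)}{2+11\epsilon}\,\Delta_k\ge(1-12\epsilon)\Delta_k\ge\eta\Delta_k.\qquad∎$$

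### B. Proof of Lemma 7

(a) We have $t_k\to0$. By Assumption 1, $u_k\to0$, so $z_k\to\bar x$. If the denoiser is smooth, then $b_{k+1}=s_{\sigma_k}(z_{k+1})\to s(\bar x)$. This proves both (a) and (c) for that type.

If the denoiser is proximal, then $b_k\in\lambda\partial g(v_k)$. So $(w_k,b_k)$ is bounded, and its cluster points have the stated form. Monotonicity of $\partial g$ and (1) give $\langle b_{k+1}-b_k,w_{k+1}\rangle\le0$. Therefore
$$
\begin{aligned}
\|w_{k+1}\|^2-\|w_k\|^2+\|w_{k+1}-w_k\|^2&=2\langle w_{k+1}-w_k,w_{k+1}\rangle\\
&\le2L\Delta_{k+1}\sup_i\|w_i\|.
\end{aligned}
$$
Summing and using Theorem 2, we get $w_{k+1}-w_k\to0$. Hence $b_{k+1}-b_k\to0$ as well.

(b) By (a), the terms with indices $k-2,\dots,k+1$ all tend to $(w,b)$ along the subsequence. Then (2) gives
$$\Delta_{k+1}/t_k\to N_{qr},\qquad\Delta_k/t_{k-1}\to N_{pq},$$
while $t_k/t_{k-1}=\gamma^{-r}$. This proves the claim unless both limits vanish. That happens only when $pqr=000$ and $w=0$, and then Lemma 5 applies.

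(c) Let $g$ be polyhedral and $\bar x\notin Z$. Every cluster point has $w\neq0$, so by (b) the state $000$ is eventually always followed by $1$. Thus $t_{k+n}\le\gamma^{1-n/4}t_k$ for large $k$ and all $n\ge0$. Put $T_k=\sum_{n\ge0}t_{k+n}$. Since the increments of $w_k$ tend to zero,
$$v_k-\bar x=\sum_{n\ge0}t_{k+n}w_{k+n+1}=T_k\,(w_k+o(1)).$$
For any $b'\in\lambda\partial g(\bar x)$, monotonicity gives $\langle b_k-b',v_k-\bar x\rangle\ge0$. Dividing by $T_k$, we find that every cluster point satisfies $\langle b-b',w\rangle\ge0$.

In other words, $w$ maximizes $\langle\cdot,w\rangle$ over the polytope $\nabla f(\bar x)+\lambda\partial g(\bar x)$. This linear function is then constant on the face that contains $w$ in its relative interior. So $w$ is the point of the affine hull of that face nearest to the origin. There are finitely many faces, and hence finitely many cluster points. A bounded sequence with vanishing increments and finitely many cluster points converges. ∎

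### C. Proof of Theorem 10

*Step 1: the problem.* The hypotheses give $\eta>3/4$ and $\gamma(2\eta-1)>1$. Put
$$\beta=\frac{2\eta(1-\eta)}{2\eta-1}<1,\qquad \nu=\sqrt{1+\beta^2}=\frac{2\eta^2}{2\eta-1}-1.$$
Note that $(1-\eta)(1+\nu)=\eta\beta$.

Let $e_1=(1,-1)/\sqrt2$, $e_2=(1,1)/\sqrt2$, $x^\circ=(1,1)$ and $b=\lambda(1,1)$. Choose $\lambda$ so that $B=(\gamma-1)b=\beta e_2$. Near $x^\circ$, soft thresholding with small $\sigma^2=\lambda t$ is the translation $z\mapsto z-tb$. Choose the quadratic $f$ so that
$$W(x):=\nabla f(x)+b=e_1+H(x-x^\circ),\qquad H=\begin{pmatrix}2\epsilon^2&\epsilon\\ \epsilon&1\end{pmatrix}.$$
The matrix is written in the basis $(e_1,e_2)$. It is positive definite for every $\epsilon>0$.

The table of $(e_1,b)$ has $N_{00}=2$, $N_{01}=2\eta/(2\eta-1)$ and $N_{10}=\eta N_{01}$. Thus $R_{010}=\eta$, and
$$R_{001}=\frac{\eta}{\gamma(2\eta-1)}<\eta,\qquad R_{101}=\frac1{\gamma\eta}<\eta,\qquad R_{100}=\frac{2\eta-1}{\eta^2}>\eta.\tag{6}$$
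The second inequality uses $\eta^2>2\eta-1$. The third is equivalent to $(1-\eta)(\eta^2+\eta-1)>0$.

With $b$ fixed, write $\phi(w)=N_{10}$, $\psi(w)=N_{01}$ and $\Theta=\phi-\eta\psi$. These functions are smooth near $e_1$, and $\Theta(e_1)=0$. In the basis $(e_1,e_2)$,
$$\nabla\phi(e_1)=(1+\nu,-\beta)/\nu,\qquad\nabla\psi(e_1)=(1+\nu,\beta)/\nu.$$
Define
$$
\begin{aligned}
m&=-\langle\nabla\Theta(e_1),He_1\rangle=\beta\big[(1+\eta)\epsilon-2\eta\epsilon^2\big]/\nu,\\
\kappa&=\eta\langle\nabla\psi(e_1),HB\rangle-\langle\nabla\phi(e_1),He_1\rangle\\
&=\big[\eta\beta^2+\eta\beta(1+\nu)\epsilon+\beta\epsilon-2(1+\nu)\epsilon^2\big]/\nu.
\end{aligned}
$$
We have $m>0$ for $0<\epsilon\le\beta/2$. As $\epsilon\to0$, $\kappa/m\to+\infty$. At $\epsilon=\beta/2$,
$$\frac\kappa m=\frac{1+2\eta-\eta\beta}{1+\eta-\eta\beta}<2.$$
The number $y^*:=5\gamma/(2(\gamma-1))$ exceeds $5$. By continuity, we can fix $\epsilon\in(0,\beta/2)$ so that
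$$1+\kappa/m=y^*.\tag{7}$$

*Step 2: the forced decisions.* Let $U_0$ be the open set of initializations with
$$\|v_0-x^\circ\|<\sqrt{t_0},\qquad\|x_0-v_0\|<t_0^2,\qquad\|u_0-t_0b\|<t_0^2.$$
For the rest of this proof, $o(1)$ denotes a quantity that tends to zero with $t_0$, uniformly over $U_0$ and over all iterations.

First run the algorithm with the translation as denoiser, so that $u_{k+1}=t_kb$. Put $\omega_k=W(v_k)$. By (1),
$$\omega_{k+1}=\omega_k-t_kHw_{k+1},\qquad w_{k+1}=\omega_{k+1}+H(u_{k+1}-u_k).\tag{8}$$
Thus $(I+t_kH)w_{k+1}=\omega_k+O(t_0)$, and $\|\omega_{k+1}-\omega_k\|=O\big(t_k(1+\|\omega_k\|)\big)$.

Suppose that $c_0,\dots,c_{k-1}$ contains no three consecutive zeros. Then $\sum_{i\le k}t_i\le3\gamma t_0/(\gamma-1)$. Hence $\omega_i$ and $w_{i+1}$ equal $e_1+o(1)$ for $i\le k$, and
$$\Delta_{i+1}/t_i=N_{c_{i-2}c_{i-1}}(e_1,b)+o(1),\qquad 0\le i\le k.$$
For $i\ge2$ this follows from (2). For $i=0,1$ it follows from (1) and the definition of $U_0$. By (6), for small $t_0$, the states $000$ and $100$ give $c_k=1$, while $001$ and $101$ give $c_k=0$.

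By induction, $c_0c_1c_2=010$, and the rest of the sequence is a concatenation of the blocks $10$ and $010$. The estimates therefore hold for all $k$. In particular, $z_k=x^\circ+o(1)$, so this run coincides with the soft-thresholding run. This proves (a) on all of $U_0$.

*Step 3: the remaining decision.* Let $3=k_1<k_2<\cdots$ be the iterations with state $010$, and put $\tau_j=\gamma^{-j}t_0$. Then $t_{k_j-1}=t_{k_j}=\tau_j$ and $\ell_j=k_{j+1}-k_j$. Moreover, $\ell_j=2$ exactly when $c_{k_j}=1$.

At $k=k_j$, formula (2) gives $\Delta_k=\tau_j\psi(w_k)$ and $\Delta_{k+1}=\tau_j\phi(w_{k+1})$. By (8),
$$w_k=\omega_k-\tau_jHB,\qquad w_{k+1}=\omega_k-\tau_j(He_1+o(1)).$$
Therefore
$$(\Delta_{k+1}-\eta\Delta_k)/\tau_j=\Theta(\omega_k)+\tau_j(\kappa+o(1)).$$
Define $y_j=1-\Theta(\omega_{k_j})/(m\tau_j)$. Using (7), we obtain
$$\ell_j=2\ \Rightarrow\ y_j\le y^*+o(1),\qquad\ell_j=3\ \Rightarrow\ y_j\ge y^*-o(1).\tag{9}$$

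By (8), $\Theta(\omega_{i+1})-\Theta(\omega_i)=t_i(m+o(1))$. The steps $t_i$ with $k_j\le i<k_{j+1}$ add up to $\tau_j(\ell_j-1+1/\gamma)$. It follows that
$$y_{j+1}=\gamma(y_j-\ell_j)+o(1).\tag{10}$$

Because $\gamma<2$, we can choose $y_-$ and $y_+$ with
$$\frac{2\gamma}{\gamma-1}<y_-<\gamma(y^*-3)<\gamma(y^*-2)<y_+<\frac{3\gamma}{\gamma-1}.$$
The outer inequalities say that $\gamma(y_--2)>y_-$ and $\gamma(y_+-3)<y_+$.

Let $y_j\in(y_-,y_+)$. By (9) and (10), up to $o(1)$, the point $y_{j+1}$ lies in $[\gamma(y_--2),\gamma(y^*-2)]$ if $\ell_j=2$, and in $[\gamma(y^*-3),\gamma(y_+-3)]$ if $\ell_j=3$. Both are compact subsets of $(y_-,y_+)$. So this interval is invariant for small $t_0$.

Let $U$ be the set of points of $U_0$ with $y_1\in(y_-,y_+)$. It is open, because $c_0,c_1,c_2$ are constant on $U_0$. To see that it is nonempty, take $x_0=v_0=x^\circ+\zeta\tau_1e_1$ and $u_0=t_0b$. Since $t_0+t_1+t_2=(2\gamma+1)\tau_1$, we get $y_1=\zeta-2\gamma+o(1)$. This lies in the interval for a suitable constant $\zeta$.

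On $U$, the sequence $(y_j)$ is uniformly bounded. Hence $\Theta(\omega_{k_j})=O(\tau_j)$ and $\Theta(W(\bar x))=0$. Since $\nabla\Theta(e_1)\neq0$ and $H$ is invertible, this proves (b). Iterating (10) also gives
$$y_1=\sum_{j\ge1}\ell_j\gamma^{1-j}+o(1).$$
Thus the $\ell_j$ are the digits of a base-$\gamma$ expansion of a number within $o(1)$ of $y_1$.

*Step 4: volumes.* Fix $x_0$, $u_0$ and $\ell_1,\dots,\ell_j$, and put $k=k_{j+1}$. By (8), $\omega_k$ is an affine function of $v_0$ with linear part $\prod_{i<k}(I+t_iH)^{-1}H$. Its determinant is $(1+o(1))\det H$.

For initializations in $U$, the point $\omega_k$ lies near $e_1$ in a strip $|\Theta|\le\text{const}\cdot\tau_j$. This strip has area $O(\gamma^{-j})$. So the admissible $v_0$ have area $O(\gamma^{-j})$. Integrating over the bounded set of possible $(x_0,u_0)$ gives the volume bound in (c).

Since $U$ has positive volume, the bound on the number of words follows. Letting $j\to\infty$ shows that each infinite sequence $(\ell_j)$ arises from a null set. There are only countably many eventually periodic sequences, which completes the proof. ∎

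### D. Proof of Theorem 11

Suppose that $S_1$ or $S_3$ holds and $\bar x\in Z$. Then $(w_k,b_k)\to(0,b)$ with $b\ne0$. The table of $(0,b)$ is
$$R_{000}=1,\quad R_{001}=\infty,\quad R_{100}=0,\quad R_{010}=R_{011}=\tfrac12,\quad R_{101}=\tfrac2\gamma,\quad R_{110}=R_{111}=\tfrac1\gamma.$$
No entry equals $\eta$. Hence $(c_k)$ is eventually periodic: this is trivial under $S_1$ and follows from Theorem 9 under $S_3$. There are countably many such sequences, so it suffices to treat one of them. This fixes $(t_k)$, and $\sum_kt_k<\infty$ because the period contains a $1$.

Consider two runs with this sequence, and let $\delta$ denote their difference. We claim that
$$\|\delta z_{k+1}\|\ge\mu_k\|\delta z_k\|\qquad(k\ge1),$$
with constants $\mu_k>0$ independent of the runs. If $Lt_{k-1}\le1/4$, then (5) allows $\mu_k=1-3Lt_{k-1}$. This covers every $k$ under (i), and all but finitely many $k$ under (ii).

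For the remaining $k$, use the notation of Section IV-A, with $v=z-u$. Then $\delta a=\delta v-\delta z'$ and $\delta x=\delta z'-\delta u$. Firm nonexpansiveness gives $\langle\delta v,\delta u\rangle\ge0$. By cocoercivity of $\nabla f$,
$$
\begin{aligned}
\|\delta a\|^2\le t'L\langle\delta a,\delta x\rangle
&=t'L\big(\langle\delta z,\delta z'\rangle-\|\delta z'\|^2-\langle\delta v,\delta u\rangle\big)\\
&\le t'L\|\delta z\|\,\|\delta z'\|.
\end{aligned}
$$
If $\chi<1$ is a Lipschitz constant of $I-\mathcal D_\sigma$, then
$$(1-\chi)\|\delta z\|\le\|\delta v\|\le\|\delta z'\|+\sqrt{t'L\|\delta z\|\,\|\delta z'\|}.$$
This bounds $\|\delta z'\|/\|\delta z\|$ below by a positive constant, and proves the claim.

Since $\sum_kt_k<\infty$, the product $\mu=\prod_k\mu_k$ is positive. Since $z_k\to\bar x$, we get $\|\delta\bar x\|\ge\mu\|\delta z_1\|$. Let $F$ be the set of values of $z_1$ over all runs with the given sequence and with limit in $Z$. Then $F$ is a Lipschitz image of a subset of $Z$, so $F$ is null.

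Finally, the first $x$-update gives $v_0=z_1+t_0\nabla f(z_1-u_0)$. The initializations in question therefore lie in the image of the null set $\mathbb R^d\times F\times\mathbb R^d$ under the Lipschitz map
$$(x_0,z_1,u_0)\mapsto\big(x_0,\ z_1+t_0\nabla f(z_1-u_0),\ u_0\big).$$
This image is null. ∎

## V. Conclusion

We showed that the late decisions of adaptive PnP-ADMM are governed by a table with eight entries. The table yields sharp thresholds in $\eta\gamma$, periodic switching away from ties, and chaotic switching on a tie that attracts an open set. The case added in [4] is therefore essential: for smooth denoisers and $\eta\gamma>1$, it is the only possibility once the penalty is large. On smooth convex problems, it is also a case in which the algorithm almost never reaches the minimizer. A small residual accompanied by a growing penalty should thus not be read as evidence of optimality.

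We have not settled whether $S_3$ can occur at $\eta\gamma=1/2$, or whether the three exceptional values of $\eta$ in Theorem 11 are necessary.
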